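# Entropy and the local minima of least-squares parameter identification problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the local minima of the least-squares objective used to identify the parameters of an ordinary differential equation from $T$ noisy measurements of its state. The model is $C^\infty$, with bounded trajectories and locally identifiable parameters in a box. The noise is i.i.d., with a finite mean and a density of bounded variation. For any number of parameters, the count lies almost surely, up to subexponential factors, between two packing numbers of the box in the Fisher–Rao metric. For one parameter, its upper exponential growth rate equals the entropy of the model, at every positive noise level and without any hyperbolicity assumption. For several parameters the entropy is an upper bound. When the initial state is also unknown, this bound is attained on small boxes at hyperbolic attractors of periodically forced systems. It is attained up to an arbitrarily small error, on suitable small boxes, for chaotic three-dimensional flows with a trapping region. Finally, for every $\eta>0$, a branching continuation in the time horizon finds the global minimum to fixed accuracy in $O(e^{\eta T})$ exact operations, provided the optimal value per measurement is below a threshold depending on $\eta$.

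*Keywords:* parameter estimation, inverse problem, dynamical systems, local minima, topological entropy, global optimization.

## 1. Introduction

The parameters of a differential equation are usually identified by simulating the model and minimizing its squared distance to the data. Riahi and Al Qattan [1] study this problem with steepest descent and nonlinear conjugate gradient methods. Their analysis concerns convergence to a stationary point. To reach the right one they sample the parameter domain, report that this is expensive, and leave global search to future work. This raises two questions. How many local minima does the objective have? Must a global method pay for all of them?

It has long been observed that chaos makes such objectives rough and that secondary minima multiply as the observation window grows [2, 3, 4]. Pires, Vautard and Talagrand [3] proposed lengthening the window gradually as a remedy. Ribeiro et al. [5] bound the Lipschitz constants of the objective and its gradient, which can grow exponentially with the horizon. Paulin et al. [6] prove that a suitably initialized Newton method estimates the state when the noise is small or the observations are frequent. We know of no earlier theorem that counts the local minima for general nonlinear models.

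This work gives such a count for $C^\infty$ models with bounded trajectories, locally identifiable parameters and noisy measurements of the full state. The hypotheses are (H1)–(H3) below. Let $N_T$ be the number of local minimizers on the parameter box. Let $\mathcal P_T(R)$ be the largest number of parameters that are more than $R$ apart in the Fisher–Rao metric. We prove that almost surely, for every $\eta>0$ and all large $T$,
$$
\tfrac12\,\mathcal P_T(e^{\eta T})\le N_T\le e^{\eta T}\,\mathcal P_T(1). \tag{1}
$$
For one parameter it follows that $\limsup T^{-1}\log N_T$ is exactly the entropy of the model. For several parameters, (1) need not determine the rate. We evaluate it on small boxes of coefficients and initial states: exactly at hyperbolic attractors of forced systems, and up to any prescribed error for chaotic flows in dimension three.

The second question has a negative answer when the data can be fitted well. The bounds (1) do not improve as the noise decreases, but the exponential rate of the cost of global minimization tends to zero with the misfit.

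Our main tool is Yomdin's reparametrization theory [7, 8]. Bounding an averaged count of critical points by entropy has precedents in Mañé's count of geodesic arcs [9] and in barcode entropy [10]. The lower bound adapts an idea from the smoothed analysis of local search [11], namely that noise makes long sequences of tiny improvements unlikely. It uses an anti-concentration inequality related to the Gaussian ones of [12]. The algorithm combines the continuation of [3] with a budget of mismatches, as in sequential decoding [13].

Section 2 sets up the problem. Section 3 proves the covering and anti-concentration estimates. Section 4 contains the main theorems, Section 5 applies them to standard models, and Section 6 concludes. We write $|\cdot|$ for the Euclidean norm. Constants $C,c>0$ may change from line to line and never depend on $T$.

## 2. General settings

Let $U\subset\mathbb R^m$ be a compact box, and consider
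$$
\dot y=F(t,y,u),\qquad y(0)=y_0(u)\in\mathbb R^n,\qquad u\in U .
$$
Some components of $u$ may be unknown initial values. We take the sampling interval as the unit of time and write
$$
y_t(u)=y(t,u),\qquad Y_T(u)=(y_1(u),\dots,y_T(u))\in\mathbb R^{nT}.
$$
For data $z\in\mathbb R^{nT}$, a Tikhonov weight $\alpha\ge0$ and a prior guess $\bar u$, the objective is
$$
J_T(u)=\frac{\alpha T}{2}|u-\bar u|^2+\frac12|Y_T(u)-z|^2 .
$$
This is a sampled version of the objective in [1], with constant parameters. We denote by $N_T$ the number of its local minimizers relative to $U$, including those on the boundary.

We use the following hypotheses.

**(H1)** The map $y_0$ is $C^\infty$ and $F$ is $C^\infty$ in $(y,u)$. The field and each of these derivatives are continuous, and bounded on $[0,\infty)\times K$ for every compact $K$. Moreover, $|y(t,u)|\le M$ for all $t\ge0$ and $u\in U$.

**(H2)** For some $T_0$, the sensitivity matrix $DY_{T_0}(u)$ is injective at every $u\in U$.

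**(H3)** The data are $z_t=\bar z_t+\xi_t$, where $(\bar z_t)$ is a bounded deterministic sequence. The scalar entries of the $\xi_t$ are i.i.d., with a finite mean and a density $q$ of finite total variation $V$ on $\mathbb R$.

Gaussian and uniform noise of any positive size satisfy (H3). The signal $\bar z$ need not come from the model.

Let $d_T(a,b)$ be the infimum of the length of $Y_T\circ\gamma$ over Lipschitz paths $\gamma$ from $a$ to $b$ in $U$. For Gaussian noise this is the Fisher–Rao distance, up to a constant factor. It is continuous and satisfies $d_T(a,b)\ge|Y_T(a)-Y_T(b)|$. Under (H2) we also have $d_T(a,b)\ge c|a-b|$ for $T\ge T_0$. The packing number $\mathcal P_T(R)$ refers to this distance.

For $U'\subset U$, let $S_T(\rho;U')$ be the largest size of a subset of $U'$ in which any two points satisfy $\max_{1\le t\le T}|y_t(a)-y_t(b)|>\rho$. The *entropy of the model* is Bowen's entropy of its trajectories:
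$$
h(U')=\lim_{\rho\to0}\limsup_{T\to\infty}\frac1T\log S_T(\rho;U'),\qquad h=h(U).
$$
Finally, the *tube* around $v\in\mathbb R^{nT}$ is
$$
\mathcal T_\delta(v)=\{u\in U:\ |Y_T(u)-v|\le\delta\sqrt T\}.
$$

## 3. Regularity analysis

We assume (H1) throughout. We first show that a thin tube can be parametrized by few charts in which all sensitivities are bounded. We then show that noise separates the values of competing fits.

Let $Q=[0,1]^m$ and $\|g\|_r=\max_{1\le s\le r}\sup_Q\|D^sg\|$. We recall the following result.

**Theorem 1** (Yomdin–Gromov [7, 8]; for families, Pila–Wilkie [14, §5]). *Given $m,d,r$, there is a constant $C$ with the following property. For every polynomial map $P:\mathbb R^m\to\mathbb R^d$ of degree at most $r$, the set $\{w\in Q:|P(w)|\le2\}$ is covered by the images of at most $C$ maps $\psi:Q\to Q$ of class $C^r$ with $\|\psi\|_r\le1$ and $\|P\circ\psi\|_r\le1$. These maps can be taken from a finite list of semialgebraic functions of $w$ and of the coefficients of $P$.*

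This is the parametrization theorem applied to the graph of $P$. Using it with order $r+1$ gives maps that extend to the closed cube. The next lemma is Yomdin's consequence of it.

**Lemma 1.** *Let $g:Q\to\mathbb R^d$ satisfy $\|g\|_r\le B$ with $B\ge1$, and let $\zeta\in\mathbb R^d$. The set $\{|g-\zeta|\le1\}$ is covered by the images of at most $C_0B^{m/r}$ maps $\psi:Q\to Q$ such that $\|g\circ\psi\|_r\le1$, and $\|\tilde g\circ\psi\|_r\le\|\tilde g\|_r$ for every $C^r$ map $\tilde g$. Here $C_0\ge1$ depends only on $m,d,r$.*

*Proof.* Split $Q$ into $O(B^{m/r})$ equal cubes of side at most $cB^{-1/r}$, and rescale each to $Q$. By Taylor's theorem, $g-\zeta$ becomes a polynomial $P$ plus a remainder whose values and derivatives up to order $r$ are at most $1$. Apply Theorem 1 to $P$. The resulting maps cover the required set, and $\|\psi\|_r$ and $\|g\circ\psi\|_r$ are bounded in terms of $m,d,r$.

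Precomposition with a homothety of ratio $\kappa\le1$ multiplies both seminorms by at most $\kappa$. A further bounded subdivision therefore makes them as small as we wish. The chain rule then gives the last inequality. ∎

Write $X_t(u)=(u,y_t(u))$, with the norm $\max(|u|,|y|)$. Then $X_{t+1}=G_t(X_t)$, where $G_t$ is the one-step solution map. By (H1), the derivatives of $G_t$ of each order are bounded along the trajectories, uniformly in $t$. Let $\Lambda\ge2$ bound the first derivative.

Given $r$ and $k$, choose $\varepsilon>0$ so small that $\|X_t\circ\phi\|_r\le\varepsilon$, for a map $\phi:Q\to U$, implies
$$
\|X_{t+j}\circ\phi\|_r\le\Lambda^k\varepsilon+C_{r,k}\,\varepsilon^2\le2\Lambda^k\varepsilon\le1\qquad(0\le j\le k). \tag{2}
$$
The first inequality is the chain rule. The following procedure lengthens the horizon by $k$ at each stage.

> **Algorithm 1.** *Branching horizon continuation.*
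>
> **Input:** $v=(v_1,\dots,v_T)$ and the constants $r,k,\varepsilon,\delta$.
>
> 1. Split $U$ into boxes whose affine parametrizations $\phi$ satisfy $\|X_0\circ\phi\|_r\le\varepsilon$. Start with the list of pairs $(\phi,0)$.
> 2. For $t=0,k,2k,\dots$, while $t+k\le T$, replace each pair $(\phi,b)$ by the following pairs.
>    - *Hits:* the pairs $(\phi\circ\psi,b)$, where $\psi$ comes from Lemma 1 with $g=y_{t+k}\circ\phi/\varepsilon$, $\zeta=v_{t+k}/\varepsilon$ and $B=2\Lambda^k$.
>    - *Misses,* only if $b+1\le\delta^2T/\varepsilon^2$: the pairs $(\phi\circ\psi,b+1)$, where $\psi$ is the homothety onto one of $\lceil2\Lambda^k\rceil^m$ equal subcubes of $Q$.
>
> **Output:** the charts $\phi$ in the final list.

**Proposition 1.** *Let $\eta>0$, and let $r\ge m$ satisfy $\Lambda^{m/r}\le e^{\eta/3}$. There are $k,\varepsilon,\delta,C$ such that the following holds for all $T$ and $v$. Every list in Algorithm 1 has at most $Ce^{\eta T}$ members. The output charts cover $\mathcal T_\delta(v)$ and satisfy*
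$$
\|X_t\circ\phi\|_r\le1\qquad(0\le t\le T). \tag{3}
$$

*Proof.* By induction, a chart in the list at time $t$ satisfies $\|X_s\circ\phi\|_r\le1$ for $s\le t$ and $\|X_t\circ\phi\|_r\le\varepsilon$. For hits, the induction step follows from (2) and Lemma 1. For misses, it follows from (2) and the ratio of the homothety. One more use of (2) gives (3).

If $u\in\mathcal T_\delta(v)$, then $|y_t(u)-v_t|>\varepsilon$ for at most $\delta^2T/\varepsilon^2$ values of $t$. Follow a miss when a stage ends at such a time, and a hit otherwise. This keeps $u$ in the image of a listed chart.

Each pair has at most $A=C_0(2\Lambda^k)^{m/r}$ hits and $A'=\lceil2\Lambda^k\rceil^m$ misses. There are at most $2^{T/k}$ patterns of hits and misses. So every list has size at most
$$
C(2A)^{T/k}(A')^{\delta^2T/\varepsilon^2}\le C(4C_0)^{T/k}\,\Lambda^{mT/r}\,(A')^{\delta^2T/\varepsilon^2}.
$$
Choose $k$ with $(4C_0)^{1/k}\le e^{\eta/3}$, then $\varepsilon$ as in (2), and then $\delta$ with $(A')^{\delta^2/\varepsilon^2}\le e^{\eta/3}$. ∎

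**Corollary 1.** *For every $\eta>0$ there is $\delta>0$ such that, for each $\rho>0$, every tube $\mathcal T_\delta(v)$ contains at most $C_\rho e^{\eta T}$ points at mutual $d_T$-distance at least $\rho$. Consequently,*
$$
h=\limsup_{T\to\infty}\frac1T\log\mathcal P_T(1). \tag{4}
$$

*Proof.* Use Proposition 1 with $\eta/2$. By (3), $\|D(Y_T\circ\phi)\|\le\sqrt T$. The image of each chart therefore splits into $C_\rho T^{m/2}$ sets of $d_T$-diameter less than $\rho$. This proves the first claim.

The tubes centered at the trajectories of a maximal separated set cover $U$. Hence, for large $T$,
$$
\mathcal P_T(1)\le Ce^{\eta T}S_T(\delta;U),\qquad S_T(\rho;U)\le C_\rho e^{\eta T}\mathcal P_T(1).
$$
As $\eta$ is arbitrary, (4) follows. ∎

If $F$ is autonomous or $1$-periodic in $t$, let $f_u$ be its time-one map. We recover a form of Yomdin's semicontinuity of the topological entropy $h_{\rm top}$.

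**Corollary 2.** *Suppose a compact set $D$ contains $y_0(U)$, and $f_u(D)\subset D$ for all $u\in U$. Given $u^*\in U$ and $\eta>0$, every sufficiently small neighborhood $U'$ of $u^*$ in $U$ satisfies $h(U')\le h_{\rm top}(f_{u^*}|D)+2\eta$. In particular, $h\le\sup_u h_{\rm top}(f_u|D)$.*

*Proof.* Put $h^*=h_{\rm top}(f_{u^*}|D)$ and take $\delta$ from Corollary 1. For some $k$, we can cover $D$ by at most $e^{(h^*+\eta)k}$ sets whose first $k$ images under $f_{u^*}$ have diameter at most $\delta/2$. If $U'$ is small, then $|f_u^j-f_{u^*}^j|\le\delta/4$ on $D$ for $u\in U'$ and $j\le k$.

Two trajectories that visit the same sets at times $0,k,2k,\dots$ thus stay $\delta$-close. Therefore
$$
S_T(\rho;U')\le C_\rho e^{\eta T}S_T(\delta;U')\le C_\rho e^{\eta T}e^{(h^*+\eta)(T+k)}.
$$
The last claim follows by taking a finite cover of $U$. ∎

The next lemma concerns the noise. Its constant does not depend on the size or shape of the two sets.

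**Lemma 2.** *Assume (H3). Let $A,B\subset U$ be nonempty, compact and deterministic, and put $\mu_A=\min_AJ_T$. Almost surely all minimizers on $A$ have the same trajectory $Y_A$, and likewise for $B$. For every $\theta>0$,*
$$
\mathbb E\big[\mathbf 1_{\{|\mu_A-\mu_B|<\theta\}}\,|Y_A-Y_B|^2\big]\le4nMV\,T\theta .
$$

*Proof.* The function $c_A(z)=\mu_A-|z|^2/2$ is a minimum of affine functions of $z$ with gradients $-Y_T(u)$. It is therefore concave and Lipschitz. Wherever it is differentiable, every minimizer $u$ satisfies $Y_T(u)=-\nabla c_A(z)$. This proves the first claim.

Fix all entries of $z$ but one, and regard $\Delta=c_A-c_B$ as a function of that entry. Its density $\tilde q$ is a translate of $q$. The derivatives of $c_A$ and $c_B$ are monotone with values in $[-M,M]$. Hence $|\Delta'|\le2M$, and $\Delta'$ has total variation at most $4M$. Since $\tilde q$ vanishes at infinity, $\sup\tilde q\le V/2$. So $\Delta'\tilde q$ has total variation at most $4MV$.

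Let $\chi(s)=\max(-\theta,\min(s,\theta))$. Integration by parts gives
$$
\int\mathbf 1_{\{|\Delta|<\theta\}}(\Delta')^2\,\tilde q=\int(\chi\circ\Delta)'\,\Delta'\tilde q=-\int(\chi\circ\Delta)\,d(\Delta'\tilde q)\le4MV\theta .
$$
Integrate over the other entries, and sum over the $nT$ choices of entry. ∎

## 4. Landscape analysis

We first prove (1), then evaluate it, and finally turn to global minimization.

### 4.1. Number of local minima for a general model

Every initial guess is, with high probability, within a subexponential Fisher–Rao distance of a local minimizer.

**Theorem 2.** *Assume (H1) and (H3), and let $\eta>0$. There is $C$ such that, for every $T$ and $a\in U$, the following holds outside an event of probability at most $Ce^{-\eta T/4}$. The objective $J_T$ has a local minimizer $u$ with*
$$
d_T(a,u)\le e^{\eta T},\qquad J_T(u)\le J_T(a).
$$

*Proof.* We may assume that $T$ is large. By Corollary 1 there is an integer $K\le Ce^{\eta T/8}$ such that no set $\{|Y_T-v|\le1\}$ contains $K+1$ points at mutual $d_T$-distance at least $1$. Put $L=\lfloor e^{\eta T}/K\rfloor$.

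For $0\le j\le KL$, let $u_j$ minimize $J_T$ on the compact ball $B_j=\{d_T(a,\cdot)\le j\}$. The values $\mu_j=J_T(u_j)$ are nonincreasing and at most $J_T(a)$.

Suppose the conclusion fails. Then $d_T(a,u_j)=j$ for every $j$, since a minimizer in the open ball would be a local minimizer of $J_T$. The points $u_j$ are thus at mutual distance at least $1$. Consider the $L$ blocks of indices $j,\dots,j+K$, where $j=0,K,\dots,(L-1)K$. By the choice of $K$, each block contains an index $j+i$ with
$$
|Y_T(u_{j+i})-Y_T(u_j)|>1 . \tag{5}
$$

The oscillation $\Omega$ of $J_T$ on $U$ is at most $CT+2M\sum_t|z_t|$, so $\mathbb E\Omega\le CT$. Put $\Omega_0=e^{3\eta T/8}$ and $\theta=2\Omega_0/L$. If $\Omega<\Omega_0$, then at least half of the blocks satisfy $\mu_j-\mu_{j+K}<\theta$.

For a fixed block, Lemma 2 and a union bound over $i$ show that this inequality and (5) hold together with probability at most $CKT\theta$. Apply Markov's inequality to $\Omega$ and to the number of such blocks. The probability of failure is at most
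$$
\frac{CT}{\Omega_0}+CKT\theta\le CT\big(\Omega_0^{-1}+K^2\Omega_0e^{-\eta T}\big)\le CTe^{-3\eta T/8}\le Ce^{-\eta T/4}. \qquad∎
$$

**Theorem 3.** *Assume (H1)–(H3). Almost surely, for every $\eta>0$ and all large $T$,*
$$
\tfrac12\,\mathcal P_T(e^{\eta T})\le N_T\le e^{\eta T}\,\mathcal P_T(1).
$$
*In particular, $\limsup T^{-1}\log N_T\le h$. Moreover, for every $\eta>0$ there is $\delta>0$, independent of the noise law, such that almost surely at most $e^{\eta T}$ local minimizers lie in $\mathcal T_\delta(\bar z)$ for all large $T$.*

The last statement says that, when the minima are exponentially numerous, almost all of them fit the signal badly.

*Proof.* It suffices to treat one $\eta$ at a time.

*Lower bound.* Take $\mathcal P_T(e^{\eta T})$ points at mutual distance greater than $e^{\eta T}$. For large $T$, the balls of radius $e^{\eta T/2}$ around them are disjoint. By Theorem 2 and Markov's inequality, the probability that more than half of these balls contain no local minimizer is at most $Ce^{-\eta T/8}$. The Borel–Cantelli lemma gives the bound.

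*Upper bound.* We claim that for every $\eta>0$ there are $\delta$ and $C$ such that, for every deterministic $v$ and every $T\ge T_0$,
$$
\mathbb E\,\#\{\text{local minimizers in }\mathcal T_\delta(v)\}\le Ce^{2\eta T}. \tag{6}
$$
For large $T$, the box $U$ is covered by $\mathcal P_T(1)$ tubes. So (6) with $\eta/3$ in place of $\eta$, Markov's inequality and Borel–Cantelli give both upper bounds. The bound by $h$ then follows from (4).

A local minimizer is a vertex of $U$ or a stationary point of the restriction of $J_T$ to a face, possibly $U$ itself. The faces inherit (H1) and (H2). Subdivide each face into finitely many boxes, on each of which a fixed maximal minor of its sensitivity matrix $DY_{T_0}$ is invertible. It suffices to count stationary points on one such box, which we again call $U$, of dimension $m$.

Let $I$ be the set of rows of the minor and $Y_I$ the corresponding entries of $Y_T$. Let $z'$ be $z$ with the entries $z_I$ replaced by zero. The equation $\nabla J_T(u)=0$ reads $\Psi(u)=z_I$, where
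$$
\Psi=(DY_I^\top)^{-1}\big[\alpha T(u-\bar u)+DY_T^\top(Y_T-z')\big].
$$
We condition on $z'$, which is independent of $z_I$.

Let $\phi$ be a chart from Proposition 1. We have
$$
DX_t=DG_{t-1}(X_{t-1})\cdots DG_0(X_0)\,DX_0 .
$$
By (3), each factor composed with $\phi$ has bounded derivatives up to order $r$. A derivative of order at most $r$ of the product has at most $(T+1)^r$ terms, and in each term at most $r$ factors are differentiated. Hence
$$
\|\Psi\circ\phi\|_r\le B:=CT^{r+1}\Lambda^T(1+|z'|).
$$

Let $Z\subset\mathbb R^m$ be a unit lattice cube. By Lemma 1, $(\Psi\circ\phi)^{-1}(Z)$ is covered by $CB^{m/r}$ maps $\psi$ with $|\det D(\Psi\circ\phi\circ\psi)|\le1$. The area formula gives
$$
\int_Z\#\{u\in\phi(Q):\Psi(u)=\zeta\}\,d\zeta\le CB^{m/r}.
$$
The suprema of the density of $z_I$ over the lattice cubes sum to at most $(1+V)^m$. The expected number of stationary points in $\phi(Q)$ is therefore at most
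$$
C\,\mathbb E B^{m/r}\le CT^{2m+1}e^{\eta T/3}.
$$
Summing over the $Ce^{\eta T}$ charts proves (6). The constant $\delta$ comes from Proposition 1 and does not depend on the noise. ∎

### 4.2. Exact growth rate for one parameter

For $m=1$, define the Fisher–Rao length of $U$ and the lower growth exponent of the sensitivity by
$$
\ell_T=\int_U|Y_T'(u)|\,du,\qquad \lambda(a)=\liminf_{T\to\infty}\frac1T\log|Y_T'(a)| .
$$

**Theorem 4.** *Assume (H1)–(H3) and $m=1$. Almost surely,*
$$
\log N_T=\log\ell_T+o(T),\qquad\text{and hence}\qquad\limsup_{T\to\infty}\frac1T\log N_T=h .
$$
*Moreover, for Lebesgue almost every $a\in U$ and every $0<\lambda<\lambda(a)$, almost surely for all large $T$, the gradient flow of $J_T$ started at $a$ never moves farther than $e^{-\lambda T}$ from $a$.*

*Proof.* Here $\mathcal P_T(R)=\lceil\ell_T/R\rceil$, and $\ell_T\ge c$ for $T\ge T_0$. The first assertion follows from Theorem 3 and (4).

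For the second, fix rational $\lambda,\eta>0$ and put $s=e^{-\lambda T}$. Let $E_T$ be the closed set of points $a$ such that
$$
[a,a+s]\subset U,\qquad|Y_T'(a)|\ge e^{(\lambda+2\eta)T},\qquad d_T(a,a+s)\le3e^{\eta T}.
$$
If a closed interval of length $s$ meets $E_T$, the intersection lies in $[a,a+s]$, where $a$ is its leftmost point. Its measure is thus at most $3e^{\eta T}e^{-(\lambda+2\eta)T}=3se^{-\eta T}$. So $E_T$ has measure at most $Ce^{-\eta T}$, and almost every $a$ lies in only finitely many $E_T$.

Let $a$ be such an interior point, with $\lambda(a)>\lambda+2\eta$. Then $d_T(a,a+s)>3e^{\eta T}$ for large $T$. Apply Theorem 2 at the $d_T$-midpoint of $[a,a+s]$. By Borel–Cantelli, almost surely $(a,a+s)$ contains a local minimizer for all large $T$. The same holds for $(a-s,a)$, and a gradient flow cannot cross a stationary point. ∎

### 4.3. Growth rate for several parameters

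Let $u=(p,x)$, where $p$ is any finite set of coefficients and $x=y(0)$ is the unknown initial state. Let $F$ be autonomous or $1$-periodic, and write $f=f_{p^*}$. A *trapping region* is a compact set $D$ with $f(D)\subset\operatorname{int}D$. A *hyperbolic attractor* is a transitive, uniformly hyperbolic set of $f$ of the form $\bigcap_{j\ge0}f^j(D)$.

A *horseshoe* of the flow at $p^*$ is given by a hypersurface $\Sigma$ transverse to the flow and a compact set $\Gamma_0\subset\Sigma$. Near $\Gamma_0$ there is a transit map $\mathcal R$ from $\Sigma$ to $\Sigma$, with smooth transit time $\tau>0$. We require that $\Gamma_0$ be a hyperbolic set of $\mathcal R$ with one unstable direction, on which $\mathcal R$ is conjugate to a full shift. In the periodic case we take $\Sigma=\mathbb R^n$, $\mathcal R=f^N$ and $\tau=N$. The union of the orbits through $\Gamma_0$ is denoted by $\Gamma$.

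For an attractor or a horseshoe $\Gamma$, put $h_\Gamma=h_{\rm top}(f|\Gamma)$. We use the following theorem of Katok [15], [16, Supplement], extended to flows by Lian and Young [17]. If a smooth surface diffeomorphism or three-dimensional flow has entropy $h^*>0$ on a trapping region, then that region contains horseshoes with $h_\Gamma$ arbitrarily close to $h^*$.

**Theorem 5.** *In each statement, $U$ is any sufficiently small box centered at $(p^*,x^*)$ on which (H1)–(H3) hold, and the conclusion holds almost surely.*

*(a) If $x^*$ belongs to a hyperbolic attractor $\Gamma$ of $f$, then $T^{-1}\log N_T\to h_\Gamma$.*

*(b) Let $\eta>0$. If $x^*\in\Gamma_0$ for a horseshoe $\Gamma$, then $\liminf T^{-1}\log N_T\ge h_\Gamma-\eta$.*

*(c) Let $F$ be autonomous with $n=3$, or periodic with $n=2$. Suppose $h^*=h_{\rm top}(f|D)>0$ on a trapping region $D$. For every $\eta>0$ there is $x^*\in D$ such that all limit points of $T^{-1}\log N_T$ lie in $[h^*-\eta,h^*+\eta]$.*

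*Proof.* (a) By structural stability, $h_{\rm top}(f_p|D)=h_\Gamma$ for $p$ near $p^*$. Corollary 2 and Theorem 3 give the upper bound.

For the lower bound, fix a small $\varepsilon>0$. Let $W=W^u_\varepsilon(x^*)$ be the local unstable manifold, and let $d^u$ be the distance along unstable leaves. We use four standard properties of hyperbolic attractors [16, Chapters 6 and 18].

1. If $U$ is small, the trajectory of each $u\in U$ is $\varepsilon$-shadowed by the $f$-orbit of a point $\pi(u)\in W$. This is the shadowing lemma, applied to the past orbit of $x^*$ followed by that trajectory. For $x\in W$ we take $\pi(p^*,x)=x$.
2. If the orbits of $x,x'\in W$ stay $3\varepsilon$-close up to time $T$, then $d^u(f^Tx,f^Tx')\le1$.
3. The map $f^{-j}$ contracts $d^u$ by a factor $Ce^{-\kappa j}$, with $\kappa>0$.
4. Every neighborhood of $x^*$ in $W$ contains $e^{(h_\Gamma-o(1))T}$ points whose orbits are pairwise $\varepsilon$-separated by time $T$.

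Let $x,x'\in W$, and join $(p^*,x)$ to $(p^*,x')$ by a path in $U$ of Fisher–Rao length $\ell$. Cut it into at most $1+\ell/\varepsilon$ arcs of length at most $\varepsilon$. Applying properties 1 and 2 to the endpoints of each arc gives
$$
d^u(f^Tx,f^Tx')\le1+\ell/\varepsilon .
$$
Suppose the two parameters are at distance at most $e^{\eta T}$, with $\eta<\kappa/2$ and $T$ large. By property 3, their orbits stay $\varepsilon$-close up to time $(1-2\eta/\kappa)T$. Property 4 then gives
$$
\log\mathcal P_T(e^{\eta T})\ge(1-2\eta/\kappa)h_\Gamma T-o(T).
$$
Apply Theorem 3 and let $\eta\to0$.

(b) Fix a small $\varepsilon>0$. For $p$ near $p^*$ the horseshoe persists. Each $w\in\Gamma_0$ has a continued local stable manifold $W^s_{p,w}\subset\Sigma$, which depends continuously on $(p,w)$. Under the perturbed transit map, the orbits of its points stay within $\varepsilon$ of the orbit of $w$. For $w$ near $x^*$, these manifolds are graphs of codimension one over a common disc.

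For $u$ in a small box $U$, let $\sigma(u)\in\Sigma$ be the point of its orbit near $x^*$. Let $a,b=(p^*,x^*\pm se)\in U$, where $e$ is the unstable direction at $x^*$ and $s>0$ is small. For every $w$ close enough to $x^*$, the height of $\sigma(u)$ above $W^s_{p,w}$ is continuous on $U$ and has opposite signs at $a$ and $b$. So every path from $a$ to $b$ in $U$ contains a point $u_w$ with $\sigma(u_w)\in W^s_{p,w}$.

We claim that some $\rho>0$, independent of $T$, has the following property. If $d_T(u_w,u_{w'})\le\rho$ and both trajectories complete $j$ transits before time $T$, then $w$ and $w'$ share their first $j$ symbols.

Indeed, by (H2) and Gronwall's inequality, the two parameters are $C\rho$-close, and so are the two trajectories at all real times up to $T$. Let $t_i,t_i'$ be their crossing times. By transversality there is a constant $\theta_0>0$ such that $|t_i-t_i'|\le\theta_0$ implies that these times, and the crossing points, differ by at most $C\rho$. Then $|\mathcal R^iw-\mathcal R^iw'|\le2\varepsilon+C\rho$, so the $i$-th symbols agree when $\varepsilon$ and $\rho$ are small. Smoothness of the transit time also gives $|t_{i+1}-t_{i+1}'|\le C'\rho\le\theta_0$. The claim follows by induction. In the periodic case the crossing times simply coincide.

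By the variational principle and Abramov's formula, $\mathcal R|\Gamma_0$ has an ergodic measure $\nu$ with $h_\nu/\bar\tau\ge h_\Gamma-\eta/4$, where $\bar\tau=\int\tau\,d\nu$. The Shannon–McMillan–Breiman and Birkhoff theorems give $e^{(h_\nu-o(1))j}$ points $w$ with distinct words of length $j$ and total transit time $(\bar\tau+o(1))j$. Overwriting a fixed number of symbols puts them as close to $x^*$ as required and preserves both estimates.

For small $\varepsilon$ and $U$, the ratio of each transit time of $u_w$ to that of $w$ is as close to $1$ as we wish. For large $T$, every path from $a$ to $b$ therefore contains at least $e^{(h_\Gamma-\eta/2)T}$ points at mutual distance greater than $\rho$. Hence
$$
d_T(a,b)\ge\rho\big(e^{(h_\Gamma-\eta/2)T}-1\big).
$$
Choosing points of the segment $[a,b]$ at distances $0,2R,4R,\dots$ from $a$ gives $\mathcal P_T(R)\ge d_T(a,b)/(2R)$. Theorem 3 with $R=e^{\eta T/2}$ proves (b).

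(c) Choose a horseshoe in $D$ with $h_\Gamma\ge h^*-\eta/2$. It is invariant, so it lies in $\operatorname{int}D$. Part (b) with $\eta/2$ gives the lower bound. Corollary 2 and Theorem 3 give the upper bound. ∎

**Remark 1.** The minimizers above may lie on $\partial U$. If $\bar u$ is the center of $U$ and $\alpha$ is large enough, the lower bounds hold for interior minimizers. Indeed, the packing points can be taken arbitrarily near $\bar u$, and Theorem 2 does not increase $J_T$. The oscillation of the misfit term is almost surely at most $CT$ for large $T$, with $C$ independent of $\alpha$. So the penalty excludes the boundary.

### 4.4. Cost of global minimization

We work with exact real numbers. One *operation* is an arithmetic operation, a comparison, an evaluation of one of finitely many fixed semialgebraic functions, or an evaluation of $y_0$ or of some $G_t$ together with its derivatives up to a fixed order.

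**Theorem 6.** *Assume (H1), and let $\eta>0$. There are $\delta>0$ and $C$ such that the following holds for every $T$, every $0<\theta\le1$ and all data with $\min_UJ_T\le\delta^2T/2$. Algorithm 1 with $v=z$, followed by a grid search in each chart, returns $\hat u$ with $J_T(\hat u)\le\min_UJ_T+\theta$ in at most $Ce^{\eta T}\theta^{-m}$ operations.*

*Proof.* Use Proposition 1 with $\eta/2$. Every global minimizer lies in $\mathcal T_\delta(z)$, and hence in the image of an output chart.

A chart is a composition of $O(T)$ affine maps and maps from the finite list in Theorem 1. The derivatives of these maps are semialgebraic too. The construction in Lemma 1 needs the Taylor polynomials of $g$ at a bounded number of points. Processing one pair therefore costs $O(T)$ operations, and Algorithm 1 costs $O(T^2e^{\eta T/2})$.

We have $|z|\le(M+\delta)\sqrt T$. By (3), each $J_T\circ\phi$ has Lipschitz constant at most $CT$. A grid of $(CT/\theta)^m$ points per chart thus reaches accuracy $\theta$, at a cost of $O(T)$ per point. ∎

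Suppose, for example, that $\alpha=0$, that $\bar z$ is a trajectory of the model, and that $\mathbb E|\xi_1|^2<\delta^2$. By the law of large numbers, the hypothesis of Theorem 6 then holds almost surely for large $T$. The counts in Theorems 3–5 apply to the same data.

## 5. Illustration

Hypothesis (H2) can be checked on the vector field. Suppose that no nonzero variation of $u$ produces a sensitivity that vanishes identically on a given initial time interval. The Gram matrix of the sensitivities on that interval is then uniformly positive definite on $U$. So are its Riemann sums, and (H2) holds once the sampling interval is small enough. A vanishing sensitivity requires that the initial state is not varied and that $\partial_pF\,\delta p=0$ along the trajectory.

### 5.1. FitzHugh–Nagumo, Van der Pol and competing species models

These are the nonlinear examples of [1]. Take a compact box of positive coefficients and a known initial state, positive in the population model. The trajectories are then uniformly bounded. In each model, $\partial_pF\,\delta p\equiv0$ with $\delta p\ne0$ forces the trajectory to lie on a straight line. We exclude this case and sample finely enough.

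After a cutoff, a planar autonomous field extends to the sphere, and flows on compact surfaces have zero entropy [18]. Corollary 2 and Theorem 3 give $N_T=e^{o(T)}$ almost surely, with all coefficients unknown.

### 5.2. Lorenz model

Consider
$$
\dot x_1=p_1(x_2-x_1),\qquad\dot x_2=p_2x_1-x_2-x_1x_3,\qquad\dot x_3=x_1x_2-p_3x_3 .
$$
At $p^*=(10,28,8/3)$ there is a trapping region with positive entropy [19]. The functions $x_2-x_1$, $x_1$ and $x_3$ vanish identically only along equilibria and orbits in the $x_3$-axis. So (H2) holds near any point of a horseshoe if the sampling is fine enough.

Theorem 5(c) therefore applies with all three coefficients and the initial state unknown. On suitable small boxes, the number of local minima grows exponentially, at a rate per unit time as close as we wish to the topological entropy of the Lorenz flow.

### 5.3. A model where the two packing numbers differ

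Let $H$ be the Lorenz field, and let $w(t,\beta)$ be its solutions from a segment of initial states crossing the stable manifolds of a horseshoe. For $u=(s,\beta)\in[0,1]^2$, put
$$
y(t,u)=\big(s,\ \beta,\ s\,w(st,\beta)\big).
$$
The last component solves $\dot\omega=s^2H(\omega/s)$, which is polynomial in $(s,\omega)$. Hypotheses (H1) and (H2) hold, and the edge $s=1$ shows that $h>0$. However, any two parameters can be joined through the edge $s=0$ by a path of Fisher–Rao length $O(T^{3/2})$. Thus $\mathcal P_T(e^{\eta T})=1$ for large $T$, and (1) does not determine the growth rate of $N_T$.

## 6. Summary and conclusion

Under (H1)–(H3), the number of local minima of a parameter identification problem is bounded on both sides by the Fisher–Rao geometry of the model. With one parameter, its upper growth rate is the entropy. With several parameters the entropy is an upper bound, and it is sharp in the settings of Theorem 5. We have not determined the rate for every model with several parameters.

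These minima persist at every positive noise level. Even so, when the misfit is small, the global minimum can be computed at an arbitrarily small exponential rate. The constants in Algorithm 1 are large, and Theorem 6 is a complexity bound in exact arithmetic. Turning it into a practical solver remains open.
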